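# Admissible Surplus Management under CIR Interest Rates: An Integral Test, the Cost of Fast Arbitrage, and a Zero–Infinity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Shokrollahi and Shahmoradi consider an insurer that trades a constant-drift stock and a zero-coupon bond under a Cox–Ingersoll–Ross (CIR) short rate, and maximizes exponential utility over square-integrable strategies. This paper asks how much integrability is needed to exclude arbitrage in that market, and what the value of the problem is as posed. We assume the strict Feller condition, the standard CIR risk premium, and a bond maturing after the horizon.

Let $\|u\|$ be the pathwise $L^2$ norm of the amounts invested. For a regular gauge $\varphi$, the requirement $\mathbb E e^{\varphi(\log^+\|u\|)}<\infty$ excludes arbitrage if and only if $\int^\infty\varphi(m)^{1/3}m^{-5/3}dm=\infty$. In particular, finiteness of all moments is not enough. The test extends to rate-dependent stock drifts of regular growth.

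For constant drift we also show that the least mean-square cost of creating one unit of money in a short time $\delta$ is $\exp\{(c_*+o(1))\delta^{-3}\}$, with $c_*$ explicit. With risk aversion $\gamma$ and $\mathrm{Exp}(\xi)$ claims, the insurer's value function is identically $0$ if $\gamma<\xi$ and identically $-\infty$ if $\gamma\ge\xi$.

## 1. Introduction

Exponential utility has been a standard criterion for an insurer's investments since Browne [5]. Young [25] used it for pricing under an affine term structure. Hata, Sheu and Sun [15] obtained an exact exponential-affine value function when the financial market is complete and the stochastic short rate is bounded. Karimi, Shokrollahi and Shahmoradi [18] recently proposed an approximate solution for an unbounded CIR rate. Their stock has a constant expected return, so its Sharpe ratio is linear in the short rate, and their strategies need only be square integrable. Korn and Kraft [19] had earlier shown that portfolio problems with unbounded coefficients can be ill-posed.

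Some restriction on strategies is needed because of the doubling and suicide strategies of Harrison and Kreps [13] and Harrison and Pliska [14]. One remedy is a lower bound on wealth, which leads to the theory of Delbaen and Schachermayer [7]. Analytic criteria in that setting, and for the underlying martingale property, are given by Criens and Urusov [6] and Bayraktar and Xing [3]. For utilities on the whole real line a lower bound is often too restrictive; see Biagini and Černý [4].

The other classical remedy is a moment condition, as in Dybvig and Huang [10] and Duffie [9, Chapter 6]. It is justified by Hölder's inequality, which requires a conjugate moment of the martingale density. Stricker [23] characterized the existence of such a density by the absence of *approximate* arbitrage in $L^p$. These results do not decide whether an exact arbitrage exists when the density has no moment of order above one, as happens in [18].

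The question is also one of uniqueness for a scalar linear backward stochastic differential equation (BSDE) with an unbounded coefficient. Sufficient conditions appear in Gashi and Li [11]. Non-uniqueness was found by Jeanblanc and Réveillac [17] for coefficients singular in time, and by Jackson and Žitković [16] for systems.

Under the assumptions of Sections 2 and 3, this paper proves three results.

1. One integral test, involving the gauge and the growth of the Sharpe ratio, is necessary and sufficient for absence of arbitrage (Theorem 4.1). In the market of [18], the condition
$$\mathbb E\exp\{(\log\|u\|)^2/(\log\log\|u\|)^b\}<\infty,$$
read for large $\|u\|$, excludes arbitrage exactly when $b\le3$.
2. In that market, the short-horizon cost of arbitrage has exact logarithmic asymptotics (Theorem 5.1).
3. The value function of [18] is $0$ or $-\infty$, according as $\gamma<\xi$ or $\gamma\ge\xi$ (Theorem 6.1).

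Several ideas are borrowed. The staircase argument for absence of arbitrage is modelled on the uniqueness proofs for the heat equation of Täcklind [24] and Grigor'yan [12]. The tube martingale combines Girsanov's transformation with the first Dirichlet eigenfunction, a standard device. Theorem 5.1 is analogous to estimates of the cost of fast controls for the heat equation; see Miller [21]. Section 6 uses an Azéma–Yor martingale [2] and a correlation condition familiar from Lions and Musiela [20].

Section 2 fixes notation and Section 3 describes the model. Section 4 proves the integral test, Section 5 determines the cost of arbitrage, and Section 6 computes the value function. Section 7 discusses implications and Section 8 concludes. Three longer arguments are in the Appendix.

## 2. Preliminaries and Notation

Fix $T>0$. The probability space carries independent Brownian motions $W^1,W^2,W^3$ and an independent compound Poisson process, with their augmented filtration. We write $W=(W^1,W^2)$, and $\mathcal E$ for the stochastic exponential. Positive constants $c,C$ may change from line to line.

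**Definition 2.1 (Regular gauge).** A continuous function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ is a *regular gauge* if, for some $p,\bar p>1$,

- $\varphi(m)/m$ is nondecreasing and at least $p$;
- $\varphi(m)/m^{\bar p}$ is nonincreasing.

Only large $m$ will matter. A function with these properties for large $m$ is extended linearly down to $0$.

**Definition 2.2 (Admissible strategies).** A strategy is a progressively measurable process $u=(u^S,u^P)^\top$ of amounts held in the stock and the bond, such that $\|u\|:=(\int_0^T|u_t|^2dt)^{1/2}<\infty$ almost surely. Set
$$\mathcal A_\varphi=\{u:\ \mathbb E\,e^{\varphi(\log^+\|u\|)}<\infty\}.$$
The gauge $\varphi(m)=2m$ gives the class $\mathcal A=\{u:\mathbb E\|u\|^2<\infty\}$ of [18, Definition 2.1].

**Proposition 2.1 (Martingale estimates).** *Let $M$ be a continuous local martingale with $M_0=0$, and let $x,v>0$. Then*
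$$\mathbb P\Big(\sup_{t\le T}|M_t|\ge x,\ \langle M\rangle_T\le v\Big)\le2e^{-x^2/(2v)}.\tag{1}$$
*If $\langle M\rangle_T\le v$ almost surely and $q>1$, then*
$$\|\mathcal E(M)_T\|_{L^q}\le e^{(q-1)v/2}.\tag{2}$$

The first bound is Bernstein's inequality [22]. The second follows from $\mathcal E(M)^q=\mathcal E(qM)e^{q(q-1)\langle M\rangle/2}$.

**Definition 2.3 (Value function).** For $\gamma>0$ and the surplus $X$ defined below,
$$V(t,x,r)=\sup_{u\in\mathcal A}\mathbb E\big[-e^{-\gamma X_T}\mid X_t=x,\ r_t=r\big].$$

## 3. Model Setup

The short rate, the bank account and the stock satisfy
$$dr_t=\kappa(\theta-r_t)dt+\sigma_r\sqrt{r_t}\,dW^1_t,\qquad B_t=e^{\int_0^tr_sds},$$
$$dS_t/S_t=\mu(r_t)dt+\sigma_S(\rho\,dW^1_t+\bar\rho\,dW^2_t).$$
Here $\kappa,\theta,\sigma_r,\sigma_S,r_0>0$, $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$. The market of [18] is the *constant-drift model* $\mu\equiv\mu_S$.

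The bond drift is not written out in [18]. We use the standard CIR market price of risk $\nu\sqrt r$, with any $\nu\in\mathbb R$. The choice $\nu=0$ prices the bond with the physical parameters. Thus
$$dP_t/P_t=r_tdt-\sigma_rB_b(t)\sqrt{r_t}\,(dW^1_t+\nu\sqrt{r_t}\,dt),$$
where $B_b$ is deterministic, continuous, and positive before the maturity $T_b$.

**Assumption 3.1.** Throughout, $2\kappa\theta>\sigma_r^2$ and $T_b>T$. The function $\mu$ is continuous, and there is a continuous nondecreasing $f\ge1$ such that, for $r\ge0$,
$$f(2r)\le Cf(r),\qquad cf(r)\le1+\sqrt r+|\mu(r)-r|\le Cf(r).$$
In the constant-drift model we take $f(r)=1+r$.

We use two standard facts:
$$\mathbb E\,e^{\varepsilon_0\sup_{t\le T}r_t}<\infty\ \text{ for some }\varepsilon_0>0,\qquad\sup_{t\le T}\mathbb E\,r_t^{-q}<\infty\ \text{ for }0<q<2\kappa\theta/\sigma_r^2.\tag{3}$$
The first follows from Doob's inequality, since $e^{\kappa t}r_t$ is a submartingale and $r_T$ has a scaled noncentral chi-square law. For the second, see [8].

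The market price of risk is $\eta_t=\eta(r_t)$, where
$$\eta_1=\nu\sqrt r,\qquad\eta_2=\frac1{\bar\rho}\Big(\frac{\mu(r)-r}{\sigma_S}-\rho\nu\sqrt r\Big).$$
In particular $|\eta|\le Cf(r)$. Put $\widetilde W=W+\int\eta\,dt$ and $Z=\mathcal E(-\int\eta\cdot dW)$.

The factor of $Z$ driven by $W^1$ is a martingale, by (3) and Novikov's condition on short intervals. The other factor has conditional mean one given $W^1$. Hence $d\mathbb Q=Z_Td\mathbb P$ defines an equivalent probability, under which $\widetilde W$ is a Brownian motion.

The discounted gain of a strategy is
$$G_t=\int_0^tH_s\cdot d\widetilde W_s,\qquad H_t=\frac{\Sigma_tu_t}{B_t},\qquad\Sigma_t=\begin{pmatrix}\rho\sigma_S&-\sigma_rB_b(t)\sqrt{r_t}\\ \bar\rho\sigma_S&0\end{pmatrix},$$
and
$$|\Sigma_t|\le C\sqrt{1+r_t},\qquad|\Sigma_t^{-1}|\le C\sqrt{1+1/r_t}.\tag{4}$$
An *arbitrage* is a strategy with $G_T\ge0$ almost surely and $\mathbb P(G_T>0)>0$. Since $\mathbb Q$ exists, no arbitrage has $G$ bounded below by a constant.

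Claims $Y_i\sim\mathrm{Exp}(\xi)$ arrive at times $\tau_i$ with intensity $\lambda>0$. Their running total is $\Xi_t$. Let $W^L=\ell\cdot W+\ell_0W^3$, with $|\ell|^2+\ell_0^2=1$. As in [18], the surplus is the unique solution of the linear equation
$$dX_t=r_tX_tdt+\Sigma_tu_t\cdot d\widetilde W_t-\alpha_Ldt-\beta_LdW^L_t-d\Xi_t.\tag{5}$$

Finally, the process $R=2\sqrt r/\sigma_r$ satisfies
$$dR=b(R)dt+dW^1=\tilde b(R)dt+d\widetilde W^1,\tag{6}$$
where
$$b(y)=\Big(\frac{2\kappa\theta}{\sigma_r^2}-\frac12\Big)\frac1y-\frac{\kappa y}2,\qquad\tilde b(y)=b(y)-\frac{\nu\sigma_ry}2.$$

## 4. Admissibility and the Integral Test

The basic construction is a bet that $R$ stays near an exploding curve. The bet is lost almost surely.

Let $T_a\le T$. Let $a:[0,T_a)\to\mathbb R$ be nondecreasing and locally absolutely continuous, with $a(0)=R_0$, $a(T_a-)=\infty$, and $\dot a$ of locally finite variation. Define
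$$A(t)=\frac12\int_0^t\dot a^2ds,\qquad\Delta(t)=1+a(t)^2+\dot a(0)+\operatorname{Var}_{[0,t]}\dot a.$$
Put $w_0=\min(1,R_0/2)$ and $\zeta=\inf\{t:|R_t-a(t)|=w_0\}$. Since $R$ is continuous on $[0,T]$, we have $\zeta<T_a$ almost surely.

**Lemma 4.1 (Tube martingale).** *There is a nonnegative process $M=1+\int K\,d\widetilde W^1$, adapted to $W^1$, with $M=K=0$ from time $\zeta$ on, such that for $t<T_a$*
$$M_t+|K_t|\le e^{A(t)+C\Delta(t)},\qquad\mathbb P(\zeta>t)\le e^{-A(t)+C\Delta(t)}.$$
*The constant $C$ does not depend on $a$.*

*Proof.* Let $U=R-a$. Let $(\mathfrak b,\mathsf W)$ be either $(b,W^1)$ or $(\tilde b,\widetilde W^1)$, and put $g=\dot a-\mathfrak b(R)$. Then $dU=d\mathsf W-g\,dt$. Up to time $\zeta$, the process $\mathcal E_t=\mathcal E(\int g\,d\mathsf W)_t$ therefore satisfies
$$\log\mathcal E_t=A(t)+\int_0^t\dot a\,dU-\int_0^t\mathfrak b(R)\,dR+\frac12\int_0^t\mathfrak b(R)^2ds.$$
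On $[0,t\wedge\zeta]$ we have $|U|\le1$ and $R_0/2\le R\le a(t)+1$. Integrate the first integral by parts, and apply Itô's formula to a primitive of $\mathfrak b$ in the second. This gives
$$|\log\mathcal E_t-A(t)|\le C\Delta(t),\qquad t\le\zeta.$$

For the first choice of $(\mathfrak b,\mathsf W)$, the inequality $\mathbb E\,\mathcal E_{t\wedge\zeta}\le1$ gives the bound on $\mathbb P(\zeta>t)$.

For the second choice, let $\omega=\pi/(2w_0)$ and
$$M_t=\mathcal E_t\,e^{\omega^2t/2}\cos(\omega U_t),$$
stopped at $\zeta$, where it vanishes. By Itô's formula, $dM=K\,d\widetilde W^1$ with
$$K=\mathcal E\,e^{\omega^2t/2}\big(g\cos\omega U-\omega\sin\omega U\big)\mathbf 1_{\{t<\zeta\}}.$$
Since $|g|\le C\Delta$ before $\zeta$, the remaining bound follows. ∎

**Theorem 4.1 (Integral test).** *Let Assumption 3.1 hold and let $\varphi$ be a regular gauge. Define $\psi(r)$ by*
$$\psi(r)\,\varphi(\psi(r))=rf(r)^2.$$
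*Then $\mathcal A_\varphi$ contains an arbitrage if and only if*
$$\int_1^\infty\frac{dr}{\psi(r)}<\infty.\tag{7}$$
*In that case it contains a strategy with $G_T=1$ almost surely.*

*Proof.* For $k\ge0$ write $f_k=f(2^k)$, $\psi_k=\psi(2^k)$ and $\delta_k=2^k/\psi_k$. Doubling $r$ multiplies $rf(r)^2$ by a factor in $[2,C]$. Multiplying $m$ by $z\ge1$ multiplies $m\varphi(m)$ by a factor in $[z^2,z^{\bar p+1}]$. Hence $2^{1/(\bar p+1)}\le\psi_{k+1}/\psi_k\le C$, and
$$\sum_{j\le k}\psi_j\le C\psi_k,\qquad\sum_{j\le k}\varphi(\psi_j)\le C\varphi(\psi_k),\qquad f_k^2\delta_k=\varphi(\psi_k).\tag{8}$$
Condition (7) is equivalent to $\sum\delta_k<\infty$. Appendix A.1 shows that there is no arbitrage when this series diverges.

Suppose it converges. Then $f(r)/\sqrt r\ge\psi(r)/r\to\infty$. So for large $r$, the function $\eta_2$ has constant sign and $|\eta_2|\ge cf$.

**Step 1: The strategy.** Fix $\Lambda\ge1$. Choose $n$ with $2^n>r_0$ and $\Lambda\sum_{k>n}\delta_k\le T/2$. Set $t_n=T/2$ and $t_k=t_{k-1}+\Lambda\delta_k$ for $k>n$. Let $a$ be piecewise linear with
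$$a(0)=R_0,\qquad a(t_k)=2\cdot2^{k/2}/\sigma_r\quad(k\ge n),$$
and take $M,K,\zeta$ from Lemma 4.1.

Let $\zeta'$ be the first time that $|\widetilde W^2|=\pi/2$. Let $M'_t=e^{t/2}\cos\widetilde W^2_t$, stopped at $\zeta'$. Then $dM'=K'd\widetilde W^2$, with $M'$ and $K'$ bounded. Choose $u$ so that
$$G=1-MM',\qquad H=-(M'K,\ MK').$$
Then $G_T=1$, and trading stops at $\zeta\wedge\zeta'$.

**Step 2: Its size.** The constants in this step and the next do not depend on $\Lambda$, although the meaning of "large $k$" does.

For $k>n$, the slope of $a$ on $[t_{k-1},t_k]$ is at most $C2^{k/2}/(\Lambda\delta_k)$. By (8) and $2^k=o(\psi_k)$, we get $A(t_k)+\Delta(t_k)\le C\psi_k$ for large $k$. Before $\zeta\wedge t_k$ we have $r_0/4\le r\le C2^k$, so $B\le e^{C2^k}$. Lemma 4.1 and (4) give, for large $k$,
$$\|u\|+\|H\|+\sup_t|G_t|\le e^{C_1\psi_k}\quad\text{on }\{\zeta\wedge\zeta'\le t_k\}.\tag{9}$$

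**Step 3: Its tail.** On $\{\zeta\wedge\zeta'>t_k\}$, with $k$ large, we have $r\ge2^{k-2}$ throughout $[t_{k-1},t_k]$. Over this interval $|\int\eta_2dt|\ge c\Lambda f_k\delta_k$, while $\widetilde W^2$ moves by at most $\pi$. Moreover $(f_k\delta_k)^2=2^k\varphi(\psi_k)/\psi_k\to\infty$. So $W^2$ moves by at least $c\Lambda f_k\delta_k/2$ in time $\Lambda\delta_k$. By (8),
$$\mathbb P(\zeta\wedge\zeta'>t_k)\le2e^{-c_1\Lambda\varphi(\psi_k)}.$$
Also $\varphi(C_1\psi_{k+1})\le C_2\varphi(\psi_k)$. Up to a finite term, (9) now bounds $\mathbb E\,e^{\varphi(\log^+\|u\|)}$ by
$$2\sum_ke^{(C_2-c_1\Lambda)\varphi(\psi_k)}.$$
This is finite once $c_1\Lambda>C_2$. ∎

**Corollary 4.1.** *Let Assumption 3.1 hold.*

(i) *For every $p>1$, the condition $\mathbb E\|u\|^p<\infty$ excludes arbitrage if and only if*
$$\int_1^\infty\frac{dr}{\sqrt r\,f(r)}=\infty.$$

(ii) *In the constant-drift model, a regular gauge $\varphi$ excludes arbitrage if and only if*
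$$\int_1^\infty\varphi(m)^{1/3}m^{-5/3}\,dm=\infty.$$
*For $\varphi(m)=m^2/(\log m)^b$ this means $b\le3$. Moreover, a single arbitrage satisfies $\mathbb E\|u\|^p<\infty$ for all $p<\infty$.*

*Proof.* For (i), take $\varphi(m)=pm$, so that $\psi=\sqrt{r/p}\,f$.

For (ii), Fubini's theorem writes the integral in (7) as
$$\int_0^\infty\operatorname{Leb}\{r\ge1:\psi(r)\le m\}\,m^{-2}dm.$$
Since $f=1+r$, the measure in the integrand is asymptotic to $(m\varphi(m))^{1/3}$. The last assertion follows by taking $\varphi(m)=m^{3/2}$. ∎

**Remark 4.1 (Moment explosion does not decide the question).** Suppose that $f(r)/\sqrt r\to\infty$, and let $q>1$. By Girsanov's theorem,
$$\mathbb EZ_T^q=\mathbb E'\exp\Big\{\tfrac12q(q-1)\int_0^T|\eta|^2dt\Big\},$$
where $r$ is again a square-root diffusion under $\mathbb P'$. Sufficiently large exponential moments of $\int_0^Tr\,dt$ are infinite [1], so $\mathbb EZ_T^q=\infty$. The classical Hölder argument is then unavailable. Nevertheless, if $f(r)\asymp\sqrt r(\log r)^b$ for large $r$, with $b>0$, then $\mathcal A$ is free of arbitrage exactly when $b\le1$.

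## 5. The Cost of Arbitrage over Short Horizons

In the constant-drift model, Corollary 4.1 applies on every horizon. Hence
$$J(\delta)=\inf\Big\{\mathbb E\int_0^\delta|u_t|^2dt:\ G_\delta\ge1\text{ a.s.}\Big\}$$
is finite for each $\delta\in(0,T]$.

**Theorem 5.1 (Cost of fast arbitrage).** *In the constant-drift model, under Assumption 3.1,*
$$\lim_{\delta\downarrow0}\delta^3\log J(\delta)=c_*:=\frac83(1+I)^4\,\frac{\sigma_S^2(1-\rho^2)}{\sigma_r^4},\qquad I=\int_0^1\frac{dz}{\sqrt{2-z^4}}.$$

*Proof.* Put $\beta=\sigma_r^2/(2\sqrt2\,\sigma_S\bar\rho)$. Then
$$c_*=\frac{(1+I)^4}{3\beta^2},\qquad\eta_2^2=\tfrac12\beta^2R^4+O(1+R^3),\qquad\eta_1=O(R).\tag{10}$$
The lower bound is proved in Appendix A.2. For the upper bound, fix $0<\beta_1<\beta$.

**Step 1: The curve.** Let $x_1=(1+I)/\beta_1$. Define $x(s)$ by $x(0)=0$ and
$$\dot x=\beta_1\sqrt{2x_1^4-x^4}\quad\text{while }x\le x_1,\qquad\dot x=\beta_1x^2\quad\text{afterwards}.$$
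The two phases last $I/(\beta_1x_1)$ and $1/(\beta_1x_1)$. Thus $x$ explodes at $s=1$.

The function $\dot x^2-\beta_1^2x^4$ is nonnegative in the first phase and zero in the second. Integration by parts gives $\int_0^1\sqrt{2-z^4}\,dz=(1+4I)/3$. Hence, for all $s<1$,
$$\frac12\int_0^s(\dot x^2-\beta_1^2x^4)\le\beta_1x_1^3\Big(\frac{1+4I}3-I\Big)=\frac{(1+I)^4}{3\beta_1^2}.\tag{11}$$

**Step 2: The strategy.** Apply Lemma 4.1 with $a(t)=R_0+x(t/\delta)/\delta$ and $T_a=\delta$. Set
$$M'=\mathcal E\Big(-\int\eta_2\,d\widetilde W^2\Big),\qquad G=1-MM'.$$
Then $G_\delta=1$ and $H=-M'(K,-\eta_2M)$. A Gaussian computation gives
$$\mathbb E[(M'_t)^2\mid W^1]=\exp\Big(-\int_0^t\eta_2^2\,dv\Big).$$
Before $\zeta$, the factors $B_t$, $|\Sigma_t^{-1}|$ and $|\eta_2|$ are at most $e^{C\Delta(t)}$. Therefore
$$\mathbb E|u_t|^2\le e^{2A(t)+C\Delta(t)}\,\mathbb E\big[e^{-\int_0^t\eta_2^2dv};\ \zeta>t\big].$$

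**Step 3: The estimate.** Write $s=t/\delta$. The definition of $x$ gives
$$\Delta(t)\le C\delta^{-2}(1+x(s)^2),\qquad x(s)^2+\int_0^sx^3\le C\Big(1+\int_0^sx^4\Big).$$
Before $\zeta$, the process $R$ is within $R_0+1$ of $x/\delta$. Combining (10), (11) and the bound on $\mathbb P(\zeta>t)$ yields
$$\log\mathbb E|u_t|^2\le\frac1{\delta^3}\Big[\frac{(1+I)^4}{3\beta_1^2}-\frac{\beta^2-\beta_1^2}2\int_0^sx^4\Big]+\frac C{\delta^2}\Big(1+\int_0^sx^4\Big).$$
For small $\delta$, the total coefficient of $\int_0^sx^4$ is negative. Integrating in $t$ gives
$$\limsup_{\delta\downarrow0}\delta^3\log J(\delta)\le\frac{(1+I)^4}{3\beta_1^2}.$$
Now let $\beta_1\uparrow\beta$. ∎

## 6. Stochastic Control and the Insurer's Value Function

An arbitrage does not by itself determine $V$. Claims can arrive arbitrarily close to $T$, and $J$ is not integrable near zero. The insurer therefore has to choose which claims to finance by arbitrage.

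We first need a cost bound of order $e^{C/\delta^3}$ that is valid from a random initial rate.

**Lemma 6.1 (A fund with zero terminal value).** *In the constant-drift model, let $p\ge2$. There are a unit vector $\mathbf n$ and constants $k_0,k_1>0$ such that, with $h(t)=k_0(T-t)^{-2}$, the solution of*
$$dF_t=F_t\big(r_tdt+h(t)\,\mathbf n\cdot d\widetilde W_t\big),\qquad F_0=1,$$
*tends to $0$ almost surely as $t\uparrow T$, and*
$$\mathbb E\big[(F_t/F_s)^p\mid\mathcal F_s\big]\le\exp\Big\{\frac{2k_1}{(T-s)^3}-\frac{k_1}{(T-t)^3}\Big\},\qquad s\le t<T.$$

*Proof.* See Appendix A.3. ∎

Fix $q\in(1,2\kappa\theta/\sigma_r^2)$ and apply the lemma with $p=2q/(q-1)$. Holding an amount $\Phi_t$ in the fund means taking $u_t=h(t)\Phi_t\Sigma_t^{-1}\mathbf n$. By (3), (4) and Hölder's inequality,
$$\mathbb E|u_t|^2\le Ch(t)^2\|\Phi_t\|_{L^p}^2.\tag{12}$$
Suppose an $\mathcal F_s$-measurable amount $\Phi_s$, of either sign, is left in the fund from time $s$ on. Its terminal value is zero, and the corresponding strategy satisfies
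$$\mathbb E\|u\|^2\le\|\Phi_s\|_{L^p}^2\,e^{C_*(T-s)^{-3}},\tag{13}$$
with $C_*$ independent of $s$. We call a payment *financed* if it is raised by selling the fund short.

**Theorem 6.1 (Zero–infinity law).** *In the constant-drift model, under Assumption 3.1, for all $t<T$, $x\in\mathbb R$ and $r>0$,*
$$V(t,x,r)=\begin{cases}0,&\gamma<\xi,\\-\infty,&\gamma\ge\xi.\end{cases}$$
*When $\gamma<\xi$, no optimal strategy exists.*

*Proof.* By a time shift we may take $t=0$.

**Case $\gamma<\xi$.** Let $t_0=T-\delta_0$, where the small number $\delta_0$ is fixed in Step 4. Equation (5) is linear, so we may build the strategy as a sum of separate accounts.

**Step 1: Initial surplus and early continuous liabilities.** Keep these in the fund. On $[0,t_0]$, let
$$d\Phi=\Phi\,(r\,dt+h\,\mathbf n\cdot d\widetilde W)-\alpha_Ldt-\beta_LdW^L,\qquad\Phi_0=x.$$
On this interval $h$ is bounded, and $r+h\,\mathbf n\cdot\eta$ is bounded above by (20) in Appendix A.3. Itô's formula for $(1+\Phi^2)^{p/2}$, localization and Gronwall's inequality give $\sup_{t\le t_0}\|\Phi_t\|_{L^p}<\infty$.

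Leave $\Phi_{t_0}$ in the fund. By (12) and (13), this account is admissible and ends at zero.

**Step 2: Selected claims.** Finance claim $i$ if
$$\tau_i\le t_0\qquad\text{or}\qquad\Xi_{\tau_i}>\Lambda(T-\tau_i)^{-3},$$
where $\Lambda>C_*/\xi$. Every financed claim satisfies $(T-\tau_i)^{-3}\le\delta_0^{-3}+\Xi_T/\Lambda$. The claims are independent of the market, so (13) and Minkowski's inequality give
$$\mathbb E\big[\|u\|^2\mid\Xi\big]\le\Xi_T^2\exp\{C_*\delta_0^{-3}+C_*\Xi_T/\Lambda\}.$$
This is integrable because $C_*/\Lambda<\xi$.

**Step 3: The remaining debt.** On $(t_0,T]$, hold the strategy with $\Sigma_tu_t=\beta_L\ell$. It is admissible by (3) and (4). The outflow that remains consists of
$$(\alpha_L-\beta_L\ell\cdot\eta)\,dt+\beta_L\ell_0\,dW^3$$
and the unfinanced claims. Pay it from the bank account, and call the resulting terminal debt $D$.

Let $r^*=1+\sup_{[t_0,T]}r$, and choose $\varepsilon>0$ with $\gamma e^\varepsilon<\xi$. All accumulation factors on $[t_0,T]$ are at most $e^{\delta_0r^*}$. The unfinanced claims arriving before $T-\varepsilon/r^*$ total at most $\Lambda(r^*/\varepsilon)^3$, by the rule of Step 2 applied to the last of them. Later claims accumulate by a factor of at most $e^\varepsilon$. Hence
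$$D\le C(r^*)^3e^{\delta_0r^*}+\beta_L\ell_0B_T\int_{t_0}^TB_t^{-1}dW^3_t+e^\varepsilon\Xi_T.$$
Given $W$, the middle term is centered Gaussian with variance at most $Ce^{2\delta_0r^*}$, and it is independent of $\Xi_T$. Consequently
$$\mathbb E[e^{\gamma D}\mid W]\le\exp\{C_3e^{2\delta_0r^*}\}.\tag{14}$$

**Step 4: A reserve against high rates.** Let $\vartheta=8\delta_0\le1$. On $[t_0,T]$ define
$$N_t=\exp\Big\{\vartheta r_t-\vartheta\int_{t_0}^t\big[\kappa\theta-(\kappa+\nu\sigma_r)r_s+\tfrac12\vartheta\sigma_r^2r_s\big]ds\Big\}.$$
Then $dN=\vartheta\sigma_r\sqrt r\,N\,d\widetilde W^1$. For small $\delta_0$, the integral has absolute value at most $r^*/2$. The running maximum $\bar N$ therefore satisfies
$$e^{-1}e^{\vartheta r^*/2}\le\bar N_T\le e^{2\vartheta r^*}.$$

The Azéma–Yor process $\Pi=\bar N^{1/2}+N\bar N^{-1/2}$ satisfies $d\Pi=\bar N^{-1/2}dN$, because $\bar N$ increases only when $N=\bar N$. Thus $(B_t/B_{t_0})\Pi_t$ is the value of a self-financing portfolio of bonds and cash. It has

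- initial cost $2e^{4\delta_0r_{t_0}}$;
- bond holding at most $Ce^{9\delta_0r^*}$ in absolute value;
- terminal value at least $e^{-1/2}e^{2\delta_0r^*}$.

By (3), we can fix $\delta_0$ so small that the holding is admissible and the cost lies in $L^p$.

Buy $j$ units of this portfolio at time $t_0$, and finance the purchase. The total strategy lies in $\mathcal A$, and $X_T\ge je^{-1/2}e^{2\delta_0r^*}-D$. By (14),
$$\mathbb E\,e^{-\gamma X_T}\le\mathbb E\exp\{(C_3-\gamma je^{-1/2})e^{2\delta_0r^*}\}\longrightarrow0\qquad(j\to\infty).$$
So $V=0$. The value is not attained, since the utility is strictly negative.

**Case $\gamma\ge\xi$.** Fix $u\in\mathcal A$, and choose $K_0$ with $\mathbb P(\sup_t(|X_t|+r_t)\le K_0)\ge\frac12$. For large $n$ put $s_n=T-\varepsilon_1/n$, with $\varepsilon_1>0$ chosen below.

Let $\Omega_n$ be the event that $|X_{s_n}|+r_{s_n}\le K_0$, that exactly one claim arrives in $(s_n,T]$, and that its size lies in $[n,n+1)$. These events are disjoint, since the size of the last claim determines $n$. Also
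$$\mathbb P(\Omega_n)\ge c\,n^{-1}e^{-\xi n}.\tag{15}$$

Let $\sigma=\inf\{t\ge s_n:r_t\ge K_0+1\}$, and define
$$Z^{(n)}=\frac{Z_{\sigma\wedge T}}{Z_{s_n}},\qquad G^{(n)}=B_{s_n}(G_{\sigma\wedge T}-G_{s_n}),$$
$$L^{(n)}=\int_{s_n}^T\frac{B_{s_n}}{B_t}(\alpha_Ldt+\beta_LdW^L_t).$$
Enlarge the filtration initially by the whole claims process. The Brownian motions remain Brownian motions, and $\Omega_n$ is now known at time $s_n$. Between $s_n$ and $\sigma$, both $\eta$ and $\Sigma$ are bounded. Hence
$$\mathbb E[(Z^{(n)})^4+(L^{(n)})^2;\Omega_n]\le C\,\mathbb P(\Omega_n),\qquad\mathbb E(G^{(n)})^2\le C,$$
$$\mathbb E[Z^{(n)};\Omega_n]=\mathbb P(\Omega_n),\qquad\mathbb E[Z^{(n)}G^{(n)};\Omega_n]=0.$$
The last identity holds because the product is a local martingale whose two factors have square-integrable suprema.

By (1), $\mathbb P(\Omega_n\cap\{\sigma\le T\})\le2e^{-c'n/\varepsilon_1}$ for large $n$, with $c'$ independent of $\varepsilon_1$. Fix $\varepsilon_1$ so small that the fourth root of this bound is $o(\mathbb P(\Omega_n))$. Put
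$$\Omega_n'=\Omega_n\cap\{\sigma>T\},\qquad O_n=K_0+G^{(n)}-L^{(n)}.$$
Hölder's inequality gives, for large $n$,
$$\mathbb E[Z^{(n)};\Omega_n']\ge\tfrac12\mathbb P(\Omega_n),\qquad\mathbb E[Z^{(n)}O_n;\Omega_n']\le C\,\mathbb P(\Omega_n).$$

On $\Omega_n'$ we have $X_T\le zO_n-n$, where $z=B_T/B_{s_n}\in[1,C]$. Apply the inequality $e^{-y}\ge-w\log w-wy$ with $y=\gamma zO_n$ and $w=\epsilon Z^{(n)}/z$, where $0<\epsilon<1$. Using $v\log v\le v^2$ for $v=Z^{(n)}/z$, we get
$$\mathbb E[e^{-\gamma zO_n};\Omega_n']\ge\epsilon\big(c\log(1/\epsilon)-C\big)\mathbb P(\Omega_n).$$
Fix $\epsilon$ so that the bracket is positive. By (15),
$$\mathbb E\,e^{-\gamma X_T}\ge c\sum_{n\text{ large}}\frac{e^{(\gamma-\xi)n}}n=\infty.\qquad∎$$

## 7. Economic Implications

The baseline parameters of [18] satisfy $2\kappa\theta=0.06>0.01=\sigma_r^2$ and $\gamma=0.5<1.2=\xi$. With the bond specified as in Section 3, the value function defined there is therefore zero before $T$. It cannot have the strictly negative exponential-affine form stated in [18, Lemma 4.1]. Performance figures for the projected strategy compare it with particular alternatives, and do not locate the supremum over $\mathcal A$.

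The effect comes from arbitrarily high interest rates, so a computation truncated at $r_{\max}=0.2$ cannot detect it. The positions needed over short horizons are also enormous. Numerically $I\approx0.7531$, which gives $c_*\approx9.2\times10^3$ for the baseline values $\sigma_S=0.2$, $\sigma_r=0.1$ and $\rho=-0.3$. The arbitrage is thus a defect of the model's admissible class, with no practical use as a trading rule.

Corollary 4.1 gives two ways to remove it. One may replace the constant stock drift by a constant risk premium, so that $f=1+\sqrt r$. Alternatively, one may keep the market and use the gauge $m^2/(\log m)^3$. We do not claim that either change makes the insurer's value finite.

There is also a consequence for BSDEs. In the constant-drift model, take $\varphi(m)=m^{3/2}$ in the proof of Theorem 4.1. Then $(\mathcal Y,\mathcal Z)=(G-1,H)$ is a nonzero solution of
$$d\mathcal Y=\mathcal Z\cdot(\eta\,dt+dW),\qquad\mathcal Y_T=0.$$
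By (9) and the subsequent tail bound, $\sup|\mathcal Y|$ and $\|\mathcal Z\|$ have moments of all orders. This occurs although $\sup_t|\eta_t|$ has a finite exponential moment.

## 8. Conclusion

For the CIR stock–bond markets of Assumption 3.1, one integral decides which regular integrability conditions exclude arbitrage. With constant stock drift, the boundary lies beyond every power moment, and fast arbitrage costs $\exp\{(c_*+o(1))\delta^{-3}\}$. Over square-integrable strategies, the insurer's value is $0$ when $\gamma<\xi$ and $-\infty$ otherwise. The boundary case of the Feller condition, several interest-rate factors, and other claim laws are not treated here.

## Appendix A. Technical Proofs

### A.1 Absence of Arbitrage (Theorem 4.1)

Assume $\sum\delta_k=\infty$, and let $u\in\mathcal A_\varphi$ satisfy $G_T\ge0$. With $p,\bar p$ as in Definition 2.1, choose $s\in(0,1)$ such that $s^{\bar p+1}p>1$. For a small $\varepsilon>0$, put
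$$d_k=\varepsilon\min(\delta_k,1),\qquad\alpha_k=\frac{2^k}{64\sigma_r^2d_k}.$$
Then $\sum d_k=\infty$. If $\varepsilon$ is small, then also $\alpha_k\ge\max(\psi_k,2^k)$.

**Step 1: A staircase.** Take $n$ large, with $2^{n-1}>r_0$. Set $t_{n-1}=0$ and $t_k=(t_{k-1}+d_k)\wedge T$ for $k\ge n$. By divergence, this sequence reaches $T$ after finitely many steps, and we end it there. Define
$$\sigma=\inf\{t:\ t\in[t_{k-1},t_k]\text{ and }r_t\ge2^k\text{ for some }k\},\qquad\Omega_k=\{t_{k-1}<\sigma\le t_k\}.$$

On $\Omega_k$, the rate rises by at least $2^{k-1}$ between $t_{k-1}$ and $\sigma$, without exceeding $2^k$. For small $\varepsilon$, its $\mathbb Q$-drift contributes at most $2^{k-2}$. Its quadratic variation over this period is at most $\sigma_r^22^kd_k$. By (1) and (8),
$$\mathbb Q(\Omega_k)\le2e^{-2\alpha_k},\qquad\int_0^{\sigma\wedge t_k}|\eta|^2dt\le C\sum_{j\le k}f_j^2d_j\le C_0\varepsilon\,\varphi(\alpha_k).\tag{16}$$
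Here $C_0$ does not depend on $\varepsilon$, $n$ or $k$.

**Step 2: Tails of the stopped gain.** Let $G_k^*=\sup_{t\le\sigma\wedge t_k}|G_t|$, and let $m\ge\alpha_k$. On $\{\|u\|\le e^{sm}\}$, (4) gives
$$\int_0^{\sigma\wedge t_k}|H|^2dt\le Cme^{2sm}.$$
On the same event, (16) and the Cauchy–Schwarz inequality bound the $\mathbb P$-drift of the stopped gain by $C\sqrt{m\varphi(m)}\,e^{sm}$. This is at most $e^m/2$ when $n$ is large, because $\varphi$ grows at most polynomially.

Markov's inequality and (1) now give, with constants independent of $n$ and $k$,
$$\mathbb P(G_k^*>e^m)\le Ce^{-\varphi(sm)}+2\exp\Big\{-\frac{e^{2(1-s)m}}{Cm}\Big\}\le Ce^{-s^{\bar p}\varphi(m)}.$$
Apply Hölder's inequality to $Z_{\sigma\wedge t_k}$, using (2) with $q=1/(1-s)$ and (16). This yields
$$\mathbb Q(G_k^*>e^m)\le C\exp\Big\{-\Big(s^{\bar p+1}-\frac{C_0\varepsilon s}{2(1-s)}\Big)\varphi(m)\Big\}\le Ce^{-p'm}\tag{17}$$
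for some $p'>1$, once $\varepsilon$ is fixed sufficiently small.

**Step 3: Passing to the limit.** By (17) for the last index, $G_{\cdot\wedge\sigma}$ is a true $\mathbb Q$-martingale. By (16) and (17),
$$\mathbb E^{\mathbb Q}[G_k^*;\Omega_k]\le e^{\alpha_k}\mathbb Q(\Omega_k)+\int_{\alpha_k}^\infty e^m\,\mathbb Q(G_k^*>e^m)\,dm\le Ce^{-c2^k}.$$
Therefore
$$\mathbb E^{\mathbb Q}[G_T;\sigma>T]=-\mathbb E^{\mathbb Q}[G_\sigma;\sigma\le T]\le C\sum_{k\ge n}e^{-c2^k}.$$
We have $\sigma=\infty$ as soon as $2^n>\sup_{t\le T}r_t$. Letting $n\to\infty$, Fatou's lemma gives $\mathbb E^{\mathbb Q}G_T\le0$. Hence $G_T=0$ almost surely. ∎

### A.2 Lower Bound on the Cost (Theorem 5.1)

**Step 1: A self-similar profile.** Fix $\beta_2>\beta$. For $s\in[0,1]$ let
$$q(s)=\frac1{\beta_2}\Big(1+\int_s^1\frac{dz}{\sqrt{2-z^4}}\Big),\qquad x=s\,q(s).$$
The map $s\mapsto x$ has positive derivative on $[0,1)$, and its range is $[0,1/\beta_2]$. Define
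$$\Gamma(x)=\tfrac13\beta_2^2q^4-\tfrac13\beta_2q^3s\sqrt{2-s^4}.$$
Differentiation gives $\Gamma'(x)=-\beta_2q^2\sqrt{2-s^4}$. Thus $\Gamma$ is smooth on $[0,1/\beta_2)$, satisfies $\Gamma'\le-1/\beta_2$, and
$$3\Gamma-x\Gamma'=\tfrac12(\Gamma')^2+\tfrac12\beta_2^2x^4,\qquad\Gamma(0)=\frac{(1+I)^4}{3\beta_2^2},\qquad\Gamma(1/\beta_2)=0.$$

Put $\vartheta=\beta^2/\beta_2^2<1$ and $\Psi=\vartheta\Gamma-\varepsilon$. For small $\varepsilon>0$, the function $\Psi$ has a zero $x_\varepsilon\in(0,1/\beta_2)$. On $[0,x_\varepsilon]$ it satisfies
$$3\Psi-x\Psi'-\tfrac12(\Psi')^2-\tfrac12\beta^2x^4=\tfrac12\vartheta(1-\vartheta)(\Gamma')^2-3\varepsilon\ge c>0.\tag{18}$$
Extend $\Psi$ from $[0,x_\varepsilon]$ to a $C^2$ function on $[0,\infty)$ that is negative beyond $x_\varepsilon$.

**Step 2: A weight process.** For $t\le\delta$ set
$$\tau=(1+\varepsilon)\delta-t,\qquad\widehat R=\sqrt{1+R^2},\qquad x=\tau\widehat R,\qquad g_t=\tau^{-3}\Psi(x).$$
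By (6), $\widehat R$ has drift $O(\widehat R)$ and diffusion coefficient at most one. Write $dg=g^0dt+g^1dW^1$. On $\{g>0\}$ we have $\widehat R\le x_\varepsilon/\tau$, so
$$g^0=\tau^{-4}(3\Psi-x\Psi')+O(\tau^{-3}),\qquad|g^1|\le\tau^{-2}|\Psi'|.$$
On the same set, (10) gives
$$|\eta|^2=\tfrac12\beta^2x^4\tau^{-4}+O(\tau^{-3}),\qquad\eta_1g^1=O(\tau^{-3}).$$
By (18), for all small $\delta$,
$$g^0-\tfrac12(g^1)^2-|\eta|^2-2|\eta_1g^1|\ge0\quad\text{on }\{g>0\}.\tag{19}$$

**Step 3: A submartingale.** Let $u$ have finite cost and $G_\delta\ge1$. Put $D=(1-G)^+$ and $w=(e^g-1)^+$, and consider
$$\Theta_t=w_tD_t^2+\int_0^t|H_s|^2ds.$$
Apply the Itô–Tanaka formula. The local-time term from $w$ is nondecreasing. The drift is nonnegative where $g\le0$ or $D=0$. Elsewhere, with $\mathbf e_1=(1,0)$, the drift equals
$$e^g\Big[D^2\big(g^0+\tfrac12(g^1)^2\big)-2DH\cdot\big((1-e^{-g})\eta+g^1\mathbf e_1\big)+|H|^2\Big].$$
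Minimizing over $H$ and using (19) shows that this too is nonnegative. Hence $\Theta$ is a local $\mathbb P$-submartingale.

Let $\sigma$ be the first time that $\widehat R$ reaches $x_\varepsilon/(\varepsilon\delta)$, a level above $\widehat R_0$ for small $\delta$. Before $\sigma\wedge\delta$, both $w$ and $\eta$ are bounded, and $|H|^2\le C\delta^{-2}|u|^2$. So $\Theta$, stopped at $\sigma\wedge\delta$, has an integrable supremum and is a true submartingale.

At time $\sigma\wedge\delta$, either $w=0$ or $D=0$. Since $D_0=1$, it follows that
$$e^{g_0}-1\le C\delta^{-2}\,\mathbb E\int_0^\delta|u_t|^2dt.$$
Consequently
$$\liminf_{\delta\downarrow0}\delta^3\log J(\delta)\ge\frac{\vartheta\Gamma(0)-\varepsilon}{(1+\varepsilon)^3}.$$
Let $\varepsilon\downarrow0$ and then $\beta_2\downarrow\beta$. The right side tends to $c_*$. ∎

### A.3 The Fund (Lemma 6.1)

Choose $\mathbf n=(n_1,n_2)$ with $n_1,n_2>0$ and $pn_2^2<1$. In the constant-drift model, $\mathbf n\cdot\eta\le C-cr$. Since $h\ge k_0/T^2$, for all large $k_0$ we have
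$$r+h\,\mathbf n\cdot\eta\le h\,(C-cR^2),\tag{20}$$
with $c,C$ independent of $k_0$.

Fix $s\le t<T$ and $\varepsilon\in(0,1)$, and put $d=T-t$. On $[s,t]$ define
$$j(v)=h(v)\min\{1,(t-v)/(\varepsilon d)\}.$$
We have $b(y)\ge-\kappa y/2$, $j(t)=0$ and $j(s)R_s\ge0$. Equation (6) and integration by parts therefore give
$$\int_s^tj\,dW^1\le\int_s^t\big(\tfrac12\kappa j-j'\big)R\,dv.$$
Moreover $-j'\le h\,\mathbf 1_{[t-\varepsilon d,t]}/(\varepsilon d)$. Completing the square in $R$,
$$\int_s^t\Big[n_1\big(\tfrac12\kappa j-j'\big)R+h(C-cR^2)\Big]dv\le\int_s^t\Big[\frac{(\frac12\kappa j-j')_+^2}{4ch}+Ch\Big]dv\le\frac{C_\varepsilon k_0}{d^3}.$$
With (20), this gives the pathwise bound
$$\log\frac{F_t}{F_s}\le n_1\int_s^t(h-j)\,dW^1+n_2\int_s^th\,dW^2-\frac12\int_s^th^2dv+\frac{C_\varepsilon k_0}{d^3}.$$

The right side is Gaussian and independent of $\mathcal F_s$. Also
$$\int_s^t(h-j)^2dv\le\frac{\varepsilon k_0^2}{d^3},\qquad\int_s^th^2dv=\frac{k_0^2}3\Big(\frac1{d^3}-\frac1{(T-s)^3}\Big).$$
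With $k_1=p(1-pn_2^2)k_0^2/12$, we obtain
$$\log\mathbb E\big[(F_t/F_s)^p\mid\mathcal F_s\big]\le\frac{2k_1}{(T-s)^3}-\frac{2k_1-\frac12p^2\varepsilon k_0^2-pC_\varepsilon k_0}{d^3}.$$
Choose $\varepsilon$ small and then $k_0$ large, so that the last numerator is at least $k_1$.

Finally, as $t\uparrow T$, we have $\int_0^th^2\to\infty$. Both $\int_0^th\,\mathbf n\cdot dW$ and $\int_0^t(r+h\,\mathbf n\cdot\eta)\,dv$ are $o(\int_0^th^2)$ almost surely. Hence $F_t\to0$. ∎

## References

1. L. Andersen and V. Piterbarg, Moment explosions in stochastic volatility models, *Finance Stoch.* 11 (2007).
2. J. Azéma and M. Yor, Une solution simple au problème de Skorokhod, *Séminaire de Probabilités XIII* (1979).
3. E. Bayraktar and H. Xing, Necessary and sufficient conditions for the martingale property of stochastic exponentials driven by multi-dimensional diffusions, arXiv:2611.07083.
4. S. Biagini and A. Černý, Admissible strategies in semimartingale portfolio selection, *SIAM J. Control Optim.* 49 (2011).
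5. S. Browne, Optimal investment policies for a firm with a random risk process, *Math. Oper. Res.* 20 (1995).
6. D. Criens and M. Urusov, Criteria for the absence of arbitrage in general diffusion markets, arXiv:2306.11470.
7. F. Delbaen and W. Schachermayer, A general version of the fundamental theorem of asset pricing, *Math. Ann.* 300 (1994).
8. S. Dereich, A. Neuenkirch and L. Szpruch, An Euler-type method for the strong approximation of the Cox–Ingersoll–Ross process, *Proc. R. Soc. A* 468 (2012).
9. D. Duffie, *Dynamic Asset Pricing Theory*, 3rd ed., Princeton University Press, 2001.
10. P. Dybvig and C.-F. Huang, Nonnegative wealth, absence of arbitrage, and feasible consumption plans, *Rev. Financ. Stud.* 1 (1988).
11. B. Gashi and J. Li, Backward stochastic differential equations with unbounded generators, arXiv:1410.2531.
12. A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, *Bull. Amer. Math. Soc.* 36 (1999).
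13. J. M. Harrison and D. Kreps, Martingales and arbitrage in multiperiod securities markets, *J. Econom. Theory* 20 (1979).
14. J. M. Harrison and S. Pliska, Martingales and stochastic integrals in the theory of continuous trading, *Stochastic Process. Appl.* 11 (1981).
15. H. Hata, S.-J. Sheu and L.-H. Sun, Expected exponential utility maximization of insurers with a general diffusion factor model: the complete market case, arXiv:1903.08957.
16. J. Jackson and G. Žitković, Existence and uniqueness for non-Markovian triangular quadratic BSDEs, arXiv:2101.12302.
17. M. Jeanblanc and A. Réveillac, A note on BSDEs with singular coefficients, arXiv:1309.5071.
18. N. Karimi, F. Shokrollahi and M. Shahmoradi, Optimal surplus management for insurers under stochastic interest rates and jump-driven liabilities, arXiv:2607.21687.
19. R. Korn and H. Kraft, On the stability of continuous-time portfolio problems with stochastic opportunity set, *Math. Finance* 14 (2004).
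20. P.-L. Lions and M. Musiela, Correlations and bounds for stochastic volatility models, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24 (2007).
21. L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, *J. Differential Equations* 204 (2004).
22. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
23. C. Stricker, Arbitrage et lois de martingale, *Ann. Inst. H. Poincaré Probab. Statist.* 26 (1990).
24. S. Täcklind, Sur les classes quasianalytiques des solutions des équations aux dérivées partielles du type parabolique, *Nova Acta Soc. Sci. Upsal.* 10 (1936).
25. V. R. Young, Pricing in an incomplete market with an affine term structure, *Math. Finance* 14 (2004).
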